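# Functional linear quantile regression on a multi-dimensional domain: sharp Sacks–Ylvisaker conditions and imperfectly registered images

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when the local behavior of a random field predictor fixes the optimal rate in functional linear quantile regression. We extend the Sacks–Ylvisaker conditions to non-stationary fields on a $d$-dimensional domain, with an index $\nu$ for the singularity of the covariance on the diagonal and an index $q$ for its remaining smoothness. The conditions guarantee an explicit eigenvalue law for the composite of the reproducing and covariance kernels if and only if $q\ge 2\nu+d/2$. They identify the reproducing kernel Hilbert space of a non-degenerate covariance with a Sobolev space, up to finite codimension, if and only if $q\ge 2\nu+d$. At the classical smoothness, the first conclusion therefore holds exactly for $d\le2$, and the second only for $d=1$. We then show that no off-diagonal condition is needed when the position, orientation and size of the image have a density given its shape. In particular, all such bounded images of bounded variation with edges share the minimax prediction rate $n^{-(2r+d+1)/(2r+2d+1)}$, where $r$ is the smoothness of the slope function.

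*Keywords:* Functional linear regression; multi-dimensional domain; quantile regression; registration; Sacks–Ylvisaker conditions; Weyl law

## 1. Introduction

In a functional linear model, a scalar response depends on a random function through its integral against an unknown slope function. The quantile version of the model applies the check loss of Koenker and Bassett (1978) and has been studied by Kato (2012) and Li et al. (2021). Suppose the slope lies in a reproducing kernel Hilbert space (RKHS) with kernel $K$ and the predictor has covariance $C$. The difficulty of prediction is then governed by the eigenvalues of the composite kernel $K^{1/2}CK^{1/2}$ (Cai and Yuan, 2012). Their decay cannot in general be deduced from the separate spectra of $K$ and $C$, and it is usually assumed.

On an interval the assumption can be checked. The conditions of Sacks and Ylvisaker (1966) essentially ask that $C$ be twice differentiable off the diagonal and have a kink on it. They tie the RKHS of $C$ to a Sobolev space (Ritter, Wasilkowski and Woźniakowski, 1995), which gives the order of the composite eigenvalues (Yuan and Cai, 2010). For images, Zhang et al. (2024) assumed the Sobolev property outright and verified it for stationary covariances such as the Matérn class. They left open whether the Sacks–Ylvisaker conditions can be extended beyond one dimension.

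In this article, we give such an extension and find exactly how much smoothness it needs. There are two thresholds, one for the eigenvalues (Theorem 3.2) and a higher one for the RKHS (Theorem 3.3). Neither can be lowered (Theorem 3.4). In the classical case of a non-degenerate kink plus a twice continuously differentiable remainder, the answer is as follows.

| Dimension | Prediction rate determined | RKHS is Sobolev up to finite codimension |
|---|---|---|
| $d=1$ | yes | yes |
| $d=2$ | yes | not in general |
| $d\ge3$ | not in general | not in general |

The second contribution removes the off-diagonal condition for a broad class of images. Images are registered before analysis, and some phase variation remains afterwards (Marron et al., 2015). We prove that an arbitrarily small, absolutely continuous error in position, orientation and size suffices for the exponent of the variogram to determine the composite eigenvalues (Theorem 4.1). The underlying image need not be Gaussian or stationary, and the error may depend on it. For images with edges we obtain the exact eigenvalue asymptotics (Theorem 4.2) and a universal minimax rate. Such images can violate both the Sobolev assumption and the kurtosis assumption of Zhang et al. (2024).

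Several earlier works are close to ours. The multivariate theory of Ritter, Wasilkowski and Woźniakowski (1995) concerns tensor products of one-dimensional kernels. Benassi, Jaffard and Roux (1997) study fields defined by an elliptic operator, and Osborne and Teckentrup (2023) identify the RKHS of warped and mixed stationary kernels. Reimherr, Sriperumbudur and Kang (2019) use Weyl's law for the reproducing kernel in function-on-scalar regression. Birman and Solomyak (1970) found the eigenvalue asymptotics of kernels with a homogeneous diagonal singularity. Our two sufficiency proofs use their perturbation scheme and the coefficient freezing of Gårding (1953). To our knowledge, the exact thresholds, the behavior below them and the results on registration are new.

Section 2 describes the model and the composite kernel. Section 3 contains the conditions, the thresholds and the rates of convergence, followed by their proofs. Section 4 treats imperfectly registered images, and Section 5 concludes.

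## 2. Functional linear quantile regression and the composite kernel

Let $\mathcal T\subset\mathbb R^d$ be a bounded, connected open set with Lipschitz boundary. The predictor $X$ satisfies $E\|X\|_{\mathcal L_2(\mathcal T)}^2<\infty$ and has covariance function $C$ and covariance operator $L_C$. For a fixed $\tau\in(0,1)$, the conditional $\tau$-quantile of the response $Y$ is
$$\eta_0(X)=\alpha_0+\int_{\mathcal T}X(t)\beta_0(t)\,dt .$$

We write $\|f\|_C^2=\langle L_Cf,f\rangle$, $\hat f(\omega)=\int f(t)e^{-i\omega^\top t}dt$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The norm of the Sobolev space $H^a(\mathbb R^d)$ is $\|\cdot\|_a$, so that $\|\cdot\|_0$ is the $\mathcal L_2$ norm. When $a\le0$, functions on $\mathcal T$ are extended by zero. The space of restrictions of $H^a(\mathbb R^d)$ to $\mathcal T$ is $\mathcal W_2^a(\mathcal T)$, and $\mathbb S$ is the unit sphere. Positive constants $c,c'$ may change from line to line.

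### 2.1. Regularized estimation

For an integer $r\ge1$, let $J(\beta)=\sum_{|\mathbf j|=r}(r!/\mathbf j!)\|\partial^{\mathbf j}\beta\|^2_{\mathcal L_2(\mathcal T)}$ be the thin-plate penalty. Equip $\mathcal H=\mathcal W_2^r(\mathcal T)$ with $\|\beta\|_{\mathcal H}^2=\|\beta\|_0^2+J(\beta)$. Given $n$ independent copies of $(X,Y)$, let $(\hat\alpha,\hat\beta)$ be any minimizer over $\mathbb R\times\mathcal H$ of
$$\frac1n\sum_{i=1}^n\rho_\tau\big(Y_i-\alpha-\langle X_i,\beta\rangle\big)+\lambda J(\beta),\qquad \rho_\tau(u)=u\{\tau-I(u<0)\}.\tag{1}$$
Put $\hat\eta(x)=\hat\alpha+\langle x,\hat\beta\rangle$. The prediction error is $\mathrm{PE}(\hat\eta)=E_{X^*}\{\hat\eta(X^*)-\eta_0(X^*)\}^2$, where $X^*$ is a new copy of $X$.

### 2.2. Simultaneous diagonalization

Let $\iota:\mathcal H\to\mathcal L_2(\mathcal T)$ be the embedding and $L_K=\iota\iota^*$. For $r>d/2$, this is the integral operator of the reproducing kernel of $\mathcal H$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\iota^*L_C\iota$, equivalently of $L_K^{1/2}L_CL_K^{1/2}$. The eigenvectors $e_k$, orthonormal in $\mathcal H$, give
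$$\|\beta\|_C^2=\sum_k\gamma_k\langle\beta,e_k\rangle_{\mathcal H}^2 .$$
In statements about eigenvalues we also allow $r=0$, with $\mathcal H=\mathcal L_2(\mathcal T)$. Then $\gamma_k$ is the $k$th eigenvalue $\mu_k$ of $L_C$.

We do not use Theorem 3.5 of Zhang et al. (2024), which describes $\mathcal H$ through the eigenfunctions of $C$ when the RKHS of $C$ is $\mathcal W_2^s$. That description can fail for $r>s$. On $(0,\pi)^2$, take eigenfunctions proportional to $\cos(k_1t_1)\cos(k_2t_2)$ and eigenvalues $(1+k_1^2+k_2^2)^{-s}$, with $1<s<3/2$. The RKHS is $\mathcal W_2^s$, by even reflection. The smooth function $t_1$ has coefficients of order $k_1^{-2}$ for odd $k_1$, so it lies outside the power space that should equal $\mathcal W_2^2$. Their rate of convergence is correct, and it follows from Theorem 3.5 below.

## 3. Theoretical properties

Subsection 3.1 introduces the conditions on the covariance. Subsections 3.2 and 3.3 state their spectral and statistical consequences, and Subsections 3.4 and 3.5 give the proofs. Throughout,
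$$\nu>0,\qquad s=\nu+d/2,\qquad \kappa=2(r+s)/d .$$

### 3.1. Covariance function

Let $q>2\nu$ be real and $m=\lfloor q\rfloor+1$.

**Assumption 1 (the conditions SY$(\nu,q)$).** For some bounded open $U\supset\bar{\mathcal T}$, $C$ has a continuous symmetric extension to $U\times U$ with the following properties.

(a) $C=S+R$, where $S(\cdot,t')$ is $m$ times continuously differentiable off $t'$, with
$$|\partial_t^{\mathbf j}S(t,t')|\le c|t-t'|^{2\nu-m},\qquad |\mathbf j|\le m .$$
The derivatives of $R(\cdot,t')$ up to order $\lfloor q\rfloor$ are uniformly bounded. Those of order $\lfloor q\rfloor$ have increments $o(|u|^{q-\lfloor q\rfloor})$ over a displacement $u\to0$, uniformly.

(b) There are a continuous function $G$ and polynomials $p_{t,h}$ of bounded degree such that, uniformly on compact subsets of $U\times\mathbb R^d$,
$$h^{-2\nu}\{C(t+hu,t)-p_{t,h}(u)\}\to G(t,u)\qquad\text{as }h\downarrow0 .$$

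Both parts are checked by differentiating and expanding $C$. The Matérn covariance with Fourier transform $\langle\omega\rangle^{-2s}$ satisfies them for every $q$. Indeed, it equals a smooth function plus a smooth multiple of $|t-t'|^{2\nu}$, with an extra factor $\log|t-t'|$ if $\nu$ is an integer.

For $d=1$, the first two classical conditions of order zero, imposed on $\bar U$, imply SY$(1/2,2)$. To see this, let $-j_1(t')$ and $j_2(t')$ be the jumps of the first two derivatives of $C(\cdot,t')$ at $t'$, and take
$$S(t,t')=-\tfrac12j_1(t')|t-t'|+\tfrac14j_2(t')(t-t')|t-t'| .$$
The third classical condition involves the RKHS of $C$ itself, and we impose no counterpart of it.

Assumption 1 can be localized. Let $w$ be smooth and symmetric with compact support in $U\times U$. By the Leibniz and Taylor formulas, $\tilde C=wC$ satisfies (a) and (b) on $\mathbb R^d\times\mathbb R^d$, with limit $w(t,t)G(t,u)$. Unless stated otherwise, $w=1$ near $\bar{\mathcal T}\times\bar{\mathcal T}$. We write $\tilde L$ for the operator on $\mathcal L_2(\mathbb R^d)$ with kernel $\tilde C$.

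Fix a smooth even probability density $\varphi$ supported in $\{|u|\le1/4\}$, and put $\psi=\Delta^M\varphi$. Here $M>s$ is so large that $\psi$ annihilates polynomials of degree at most $m$ and those arising in (b) for $\tilde C$. Note that $\hat\psi(\omega)\ne0$ for $0<|\omega|\le4$. Let $\Psi_h$ be convolution with $h^{-d}\psi(\cdot/h)$, and define
$$\Lambda_h(t,u)=h^{-2\nu}\int\psi(v)\tilde C(t+h(u-v),t)\,dv,\qquad \Lambda(t,\cdot)=w(t,t)\,\psi*G(t,\cdot).$$
The kernel of $\Psi_h\tilde L$ is then $h^{2\nu}\Lambda_h(t',(t-t')/h)$.

**Lemma 3.1.** *Suppose SY$(\nu,q)$ holds.*

*(i) If $p\in\{1,2\}$ and $q\ge2\nu+d/p$, then $\sup_t|\Lambda(t,\cdot)|\in\mathcal L_p$ and $\sup_t|\Lambda_h(t,\cdot)-\Lambda(t,\cdot)|\to0$ in $\mathcal L_p(\mathbb R^d)$. This holds for every choice of $w$.*

*(ii) For $t\in\bar{\mathcal T}$, the Fourier transform of $G(t,\cdot)$ agrees away from the origin with a non-negative even measure $\sigma(t,\cdot)$, homogeneous of degree $-2s$. If $q\ge2\nu+d/2$, then $\sigma$ is a function in $\mathcal L_2(\mathcal T\times\mathbb S)$. If $q\ge2\nu+d$, it is continuous on $\bar{\mathcal T}\times\mathbb S$.*

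**Proof.** By (b), $\Lambda_h\to\Lambda$ uniformly in $t$ and locally uniformly in $u$. This bounds $\Lambda_h$ for $|u|\le2$. For $|u|>2$, expand $S$ and $R$ in $v$ and use the vanishing moments of $\psi$. We obtain
$$|\Lambda_h(t,u)|\le\{c(1+|u|)^{2\nu-m}+o(h^{q-2\nu})\}\,I(|u|\le c/h).\tag{2}$$
The first term lies in $\mathcal L_p$ because $m>q$. The second has $\mathcal L_p$ norm $o(h^{q-2\nu-d/p})$. Dominated convergence gives (i).

For $a>0$, compare (b) at the scales $h$ and $ah$. It shows that $G(t,au)-a^{2\nu}G(t,u)$ is a limit of polynomials of bounded degree, hence a polynomial. Thus $G(t,\cdot)$ has polynomial growth, and its Fourier transform is homogeneous of degree $-2s$ away from the origin.

For $t\in\mathcal T$, $f\in C_c^\infty$ and small $h$,
$$0\le h^{-2\nu}\iint C(t+hx,t+hy)\overline{(\psi*f)(x)}(\psi*f)(y)\,dxdy=\iint\Lambda_h(t+hy,x-y)\overline{f(x)}(\psi*f)(y)\,dxdy .$$
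Letting $h\to0$ shows that the real function $\psi*\Lambda(t,\cdot)$ is positive definite. By continuity this extends to $t\in\bar{\mathcal T}$, and Bochner's theorem shows that $\sigma$ is non-negative and even. The last two claims follow from (i) and $\hat\Lambda=\hat\psi\sigma$. □

We call $\sigma$ the *local spectral density*. For the Matérn covariance, $\sigma(t,\omega)=|\omega|^{-2s}$.

### 3.2. The two thresholds

**Theorem 3.2.** *Suppose SY$(\nu,q)$ holds with $q\ge2\nu+d/2$. For every integer $r\ge0$,*
$$\lim_{k\to\infty}k^\kappa\gamma_k=V(\sigma)^\kappa,\qquad V(\sigma)=\frac1{d(2\pi)^d}\int_{\mathcal T}\int_{\mathbb S}\sigma(t,\theta)^{1/\kappa}\,d\theta\,dt .\tag{3}$$

In particular, $\gamma_k\asymp k^{-2r/d}\mu_k\asymp k^{-\kappa}$ unless $\sigma$ vanishes almost everywhere. The field may be degenerate in some regions and directions.

Let $\mathcal H_C$ be the RKHS of $C$ on $\mathcal T$. Let $\mathcal F$ be the closure of $C_c^\infty(\mathcal T)$ in $H^{-s}(\mathbb R^d)$, whose dual is $\mathcal W_2^s(\mathcal T)$.

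**Theorem 3.3.** *Suppose SY$(\nu,q)$ holds with $q\ge2\nu+d$. Then $\|\cdot\|_C$ extends continuously to $\mathcal F$, and $\mathcal H_C\subset\mathcal W_2^s(\mathcal T)$. This subspace has finite codimension if and only if $\sigma>0$ on $\bar{\mathcal T}\times\mathbb S$. In that case the two norms are equivalent on $\mathcal H_C$, and the codimension is $\dim\{f\in\mathcal F:\|f\|_C=0\}$.*

The codimension counts exact linear constraints on $X$, such as $X(0)=0$ for Brownian motion. Under SY$(\nu,2\nu+d)$, Assumption 1 of Zhang et al. (2024) therefore holds precisely when $\sigma>0$ and there is no such constraint.

**Theorem 3.4.** *Neither threshold can be lowered.*

*(i) Let $q<2\nu+d/2$ and $D_0=2q-4\nu$. For each $D\in(D_0,d)$, some stationary covariance $C$ satisfies SY$(\nu,q)$ with $\sigma=|\omega|^{-2s}$ and has*
$$\gamma_k=O(k^{-1-2r/d-2\nu/D})=o(k^{-\kappa}).$$
*For any non-zero $\chi\in C_c^\infty(\mathcal T)$, the covariance $\chi(t)C(t,t')\chi(t')$ has $\gamma_k\asymp k^{-1-2(r+\nu)/D}$. Conversely, every covariance satisfying SY$(\nu,q)$ with $\sigma\not\equiv0$ on $\mathcal T$ has*
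$$\sum_{j>k}\gamma_j\ge ck^{-2(r+\nu)/D_0}.$$

*(ii) Let $q<2\nu+d$. Some covariance satisfies SY$(\nu,q)$ with $\sigma=|\omega|^{-2s}$, while $\|\beta\|_C=0$ on an infinite-dimensional subspace of $C_c^\infty(\mathcal T)$.*

Since $\kappa=1+2(r+\nu)/d$, part (i) says that a field below the first threshold can imitate any dimension between $D_0$ and $d$, but none smaller. The classical case has $D_0=2$. In part (ii), the field is locally indistinguishable from a Matérn field, yet infinitely many smooth directions of the slope are unidentifiable.

### 3.3. Rates of convergence

Let $F(\cdot|x)$ be the conditional distribution function of $Y-\eta_0(X)$.

**Assumption 2.** For all $x$, $F(0|x)=\tau$ and $|F(y|x)-\tau|\ge C_1|y|$ whenever $|y|\le C_2$.

**Assumption 3.** Either $E\langle X-EX,f\rangle^4\le C_3\|f\|_C^4$ for all $f\in\mathcal L_2(\mathcal T)$, or $\|X\|_{\mathcal L_2(\mathcal T)}$ is almost surely bounded.

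Assumption 2 and the first alternative in Assumption 3 come from Zhang et al. (2024). The second alternative accommodates images with edges.

Fix the law of $X$ and $B>0$. Let $\mathcal P$ be the class of models satisfying Assumption 2 and $\|\beta_0\|_{\mathcal H}\le B$. We take $C_1,C_2>0$ small enough that some normal error distribution is allowed. A loss $\mathcal R$ has *optimal rate $\varepsilon_n$, attained by (1),* if
$$\lim_{A\to\infty}\limsup_{n}\sup_{\mathcal P}P\{\mathcal R(\hat\alpha,\hat\beta)\ge A\varepsilon_n\}=0,\qquad \lim_{A\to0}\liminf_n\inf_{\tilde\alpha,\tilde\beta}\sup_{\mathcal P}P\{\mathcal R(\tilde\alpha,\tilde\beta)\ge A\varepsilon_n\}=1,$$
where the infimum is over all estimators.

**Theorem 3.5.** *Suppose Assumption 3 holds, $\gamma_k\asymp k^{-a}$ with $a>1$, and $\lambda\asymp n^{-a/(a+1)}$.*

*(i) The prediction error has optimal rate $n^{-a/(a+1)}$, attained by (1).*

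*(ii) If $\mathcal H_C=\mathcal W_2^s(\mathcal T)$ with equivalent norms, the eigenvalue condition holds with $a=\kappa$. Moreover, $\|\hat\beta-\beta_0\|_0^2$ has optimal rate $n^{-2r/(2r+2s+d)}$, attained by (1).*

Part (i) is a version of the reduction in Cai and Yuan (2012) and Li et al. (2021), which we need under Assumption 3. Part (ii) follows the Hilbert scale argument of Natterer (1984); see also Cardot and Johannes (2010). Thus the first threshold governs prediction, and the second governs recovery of the slope.

### 3.4. Proofs of results on the two thresholds

Write $a_k(A)$ for the $k$th singular value of a compact operator, and $[A]_a=\limsup_kk^aa_k(A)$. Ky Fan's inequalities state that
$$a_{j+k-1}(A+A')\le a_j(A)+a_k(A'),\qquad a_{j+k-1}(AA')\le a_j(A)a_k(A').$$
We use three standard facts.

**(F1)** Since $a_k(\iota)\le ck^{-r/d}$ (Edmunds and Triebel, 1996), we have $a_{3k}(\iota^*A\iota)\le ck^{-2r/d}a_k(A)$.

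**(F2)** If $\lim_kk^aa_k(A_i)=v_i\to v$ and $[A-A_i]_a\to0$, then $k^aa_k(A)\to v$. This follows from the first Ky Fan inequality with $j=\lceil\epsilon k\rceil$.

**(F3)** Let $A$ be a non-negative classical pseudodifferential operator of order $-ad<0$, with compactly supported kernel and principal symbol $\varsigma$. Then $k^aa_k(A)\to[(2\pi)^{-d}\operatorname{vol}\{(t,\omega):\varsigma(t,\omega)>1\}]^a$ (Birman and Solomyak, 1977; see also Ponge, 2023).

**Proof of Theorem 3.2.** Fix $\epsilon>0$. Choose a smooth $b(t,\omega)\ge0$, homogeneous of degree $-s$ in $\omega$ and compactly supported in $t\in\mathcal T$, with $\|b^2-\sigma\|_{\mathcal L_2(\mathcal T\times\mathbb S)}\le\epsilon$. Let $Q$ be a classical pseudodifferential operator with principal symbol $b$ whose kernel has compact support in $\mathcal T\times\mathcal T$.

We first treat $QQ^*$ in place of $L_C$. The operators $\iota^*QQ^*\iota$ and $Q^*L_KQ$ have the same non-zero eigenvalues. Both $L_Kf$ and $\{1+(-\Delta)^r\}^{-1}f$ solve $\{1+(-\Delta)^r\}u=f$ in $\mathcal T$. By interior elliptic regularity, $Q^*L_KQ$ differs from $Q^*\{1+(-\Delta)^r\}^{-1}Q$ by an operator that maps $\mathcal L_2$ into smooth functions with fixed compact support. The singular values of this difference decay faster than any power. (For $r=0$, simply use $L_K=I$.) Applying (F3) to the symbol $b^2|\omega|^{-2r}$ gives
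$$k^\kappa a_k(\iota^*QQ^*\iota)\to V(b^2)^\kappa .\tag{4}$$

Next let $A=\tilde L1_{\mathcal T}-QQ^*$. The kernel of $QQ^*$ satisfies
$$\int QQ^*(t+u,t)e^{-i\omega^\top u}du=b^2(t,\omega)+O(|\omega|^{-2s-1}),\qquad|\omega|\to\infty,$$
and the left side is bounded. By Plancherel's theorem and Lemma 3.1(i) with $p=2$, the Hilbert–Schmidt norm satisfies
$$h^{-4\nu-d}\|\Psi_hA\|_{\mathrm{HS}}^2\to(2\pi)^{-d}\int_{\mathcal T}\int\hat\psi^2(\sigma-b^2)^2\,d\omega\,dt\le c\epsilon^2 .$$

Regard $A$ as an operator on a large fixed torus. Let $\Pi_N$ project onto the frequencies $|\omega|\le N$, so that it has rank $k\asymp N^d$. Since $|\hat\psi|$ is bounded below on $1\le|\omega|\le2$, summing over $h=2^{-j}/N$ gives, for large $N$,
$$\|(I-\Pi_N)A\|_{\mathrm{HS}}\le c\epsilon N^{-2\nu-d/2}.$$
Therefore $a_{2k}(A)\le k^{-1/2}\|(I-\Pi_N)A\|_{\mathrm{HS}}\le c\epsilon k^{-2s/d}$.

The compression of $A$ to $\mathcal L_2(\mathcal T)$ is $L_C-QQ^*$, so (F1) gives $[\iota^*(L_C-QQ^*)\iota]_\kappa\le c\epsilon$. Finally, $V$ is continuous on the non-negative functions in $\mathcal L_1(\mathcal T\times\mathbb S)$, because $1/\kappa<1$. Let $\epsilon\to0$ and combine (4) with (F2). □

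**Proof of Theorem 3.3.** *Step 1: a bound on quadratic forms.* Let $A$ be bounded and self-adjoint on $\mathcal L_2(\mathbb R^d)$, and let $\mathcal B$ be a ball with concentric double $2\mathcal B$. Suppose that
$$\|\Psi_hA\|=O(h^{2s}),\qquad \limsup_{h\to0}h^{-2s}\|\Psi_hA1_{2\mathcal B}\|<\epsilon .$$
We claim that
$$|\langle Af,f\rangle|\le c\epsilon\|f\|_{-s}^2+c'\|f\|_{-s-1}^2,\qquad f\in C_c^\infty(\mathcal B),\tag{5}$$
where $c$ depends only on $d$, $s$ and $\psi$.

Let $I=\sum_{j\ge0}P_j$ be a smooth Littlewood–Paley decomposition. Let $P_j'$ be the orthogonal projection onto the frequency support of $P_j$, which is $2^{j-1}\le|\omega|\le2^{j+1}$ for $j\ge1$. By self-adjointness,
$$|\langle Af,f\rangle|\le2\sum_{j\ge l}\|P_jf\|_0\,\|P_j'AP_lf\|_0 .$$
For $j\ge1$ we have $\|P_j'z\|_0\le c\|\Psi_{2^{-j}}z\|_0$. The rapid decay of the kernel of $P_l$ gives $\|(1-1_{2\mathcal B})P_lf\|_0\le c'2^{-l}\|f\|_{-s-1}$. Hence, for $j$ beyond some $j_0$,
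$$\|P_j'AP_lf\|_0\le2^{-2sj}\big(c\epsilon\|P_lf\|_0+c'2^{-l}\|f\|_{-s-1}\big).$$
Put $x_j=2^{-sj}\|P_jf\|_0$, so that $\sum_jx_j^2\asymp\|f\|_{-s}^2$. The terms with $j>j_0$ contribute at most
$$c\epsilon\sum_{j\ge l}2^{-s(j-l)}x_jx_l+c'\|f\|_{-s}\|f\|_{-s-1}.$$
The remaining terms contribute at most $c'\|f\|_{-s-1}^2$. Young's inequalities now give (5).

*Step 2: freezing the covariance.* By Lemma 3.1(i) with $p=1$,
$$\limsup_{h\to0}h^{-2s}\|\Psi_h\tilde L\|\le\int\sup_t|\Lambda(t,u)|\,du<\infty .\tag{6}$$
Taking $\mathcal B\supset\mathcal T$ in (5) shows that $\|f\|_C\le c\|f\|_{-s}$ on $C_c^\infty(\mathcal T)$.

For $t_0\in\bar{\mathcal T}$, let $A_0$ be the Fourier multiplier $\sigma(t_0,\omega)I(|\omega|\ge1)$. Up to an operator of norm $O(h^{2M})$, $\Psi_hA_0$ is convolution with $h^{2\nu}\Lambda(t_0,\cdot/h)$. Thus
$$\limsup_{h\to0}h^{-2s}\|\Psi_h(\tilde L-A_0)1_{2\mathcal B}\|\le\int\sup_{t\in2\mathcal B}|\Lambda(t,u)-\Lambda(t_0,u)|\,du .$$
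The right side tends to zero as $\mathcal B$ shrinks to $t_0$. By (5), for each $\epsilon>0$ there is a ball $\mathcal B$ centered at $t_0$ such that
$$\big|\|f\|_C^2-\langle A_0f,f\rangle\big|\le\epsilon\|f\|_{-s}^2+c'\|f\|_{-s-1}^2,\qquad f\in C_c^\infty(\mathcal B\cap\mathcal T).\tag{7}$$

*Step 3: Gårding's inequality.* We show that $\sigma>0$ on $\bar{\mathcal T}\times\mathbb S$ if and only if
$$\|f\|_C^2\ge c\|f\|_{-s}^2-c'\|f\|_{-s-1}^2,\qquad f\in C_c^\infty(\mathcal T).\tag{8}$$

If $\sigma>0$, then (7) gives (8) on each of finitely many balls covering $\bar{\mathcal T}$. Take smooth $\chi_i$ supported in these balls with $\sum_i\chi_i^2=1$ near $\bar{\mathcal T}$. Since $f=\sum_i\chi_i(\chi_if)$, inequality (8) holds with $\sum_i\|\chi_if\|_C^2$ on the left.

The difference $\|f\|_C^2-\sum_i\|\chi_if\|_C^2$ has kernel $\{1-\sum_i\chi_i(t)\chi_i(t')\}C(t,t')$. After a cutoff near $\bar{\mathcal T}\times\bar{\mathcal T}$, this has the form $wC$ with $w(t,t)=0$, so the integral in (6) vanishes. By (5), the difference is bounded by $\epsilon\|f\|_{-s}^2+c'_\epsilon\|f\|_{-s-1}^2$ for every $\epsilon>0$. This proves (8).

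Suppose instead that $\sigma(t_0,\theta)=0$. For the ball in (7), take $\phi\in C_c^\infty(\mathcal B\cap\mathcal T)$ with $\|\phi\|_0^2=2$, and set
$$f_N(t)=N^s\phi(t)\cos(N\theta^\top t).\tag{9}$$
Then $\|f_N\|_{-s}\to1$, $\|f_N\|_{-s-1}\to0$ and $\langle A_0f_N,f_N\rangle\to0$. Hence $\limsup_N\|f_N\|_C^2\le\epsilon$. As $\epsilon$ is arbitrary, (8) fails.

*Step 4: duality.* By Step 2, $L_C$ extends to a bounded map $T:\mathcal F\to\mathcal H_C$ with $\|Tf\|_{\mathcal H_C}=\|f\|_C$. Its adjoint is the inclusion $\mathcal H_C\to\mathcal W_2^s(\mathcal T)$. The embedding $\mathcal F\to H^{-s-1}$ is compact. By Peetre's lemma, (8) is therefore equivalent to $T$ having closed range and finite-dimensional kernel. This in turn is equivalent to the range of $T^*$ having finite codimension. That range is then closed, and its codimension is $\dim\ker T$. The open mapping theorem gives the equivalence of norms. □

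**Proof of Theorem 3.4.** (i) We thin a spectrum at random, in the spirit of random Fourier features (Rahimi and Recht, 2007). After rescaling, assume $\bar{\mathcal T}\subset U=(-1,1)^d$. By Poisson summation,
$$C_0(t,t')=(2\pi)^{-d}\sum_{\omega\in\mathbb Z^d}\langle\omega\rangle^{-2s}e^{i\omega^\top(t-t')}$$
is the Matérn covariance plus a smooth function on $\bar U\times\bar U$. Let $\zeta_\omega=\zeta_{-\omega}$ be otherwise independent Bernoulli variables with means $\langle\omega\rangle^{D-d}$, and put
$$C(t,t')=(2\pi)^{-d}\sum_{\omega\in\mathbb Z^d}\zeta_\omega\langle\omega\rangle^{-2\nu-D}e^{i\omega^\top(t-t')}.$$

Let $R_j$ be the part of $C-C_0$ with $2^j\le|\omega|<2^{j+1}$. At each point it is a sum of independent centered terms bounded by $c2^{-j(2\nu+D)}$, with total variance at most $c2^{-j(4\nu+D)}$. As a trigonometric polynomial in $t-t'$, it is bounded by twice its maximum on a grid of $c2^{jd}$ points. Bernstein's inequality and the Borel–Cantelli lemma show that, almost surely, for all large $j$,
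$$\|R_j\|_\infty\le c\sqrt j\,2^{-j(2\nu+D/2)},\qquad\sum_{2^j\le|\omega|<2^{j+1}}\zeta_\omega\asymp2^{jD}.$$

Fix such a realization. Then $C-C_0$ is Hölder of every order below $2\nu+D/2$, and this number exceeds $q$. So $C$ satisfies SY$(\nu,q)$ with the same $G$ as $C_0$. Its eigenvalues on the torus have order $k^{-1-2\nu/D}$. Restriction to $\mathcal T$ and (F1) give the first claim.

For the second claim, let $T$ be the identity map from the periodic space $H^r$ into the space with seminorm $\|\cdot\|_C$, computed on the torus. It is diagonal in the Fourier basis, so $a_k(T)^2\asymp k^{-1-2(r+\nu)/D}$. Multiplication by $\chi$ maps $\mathcal H$ boundedly into periodic $H^r$. Hence the tapered covariance has $\gamma_k\le ca_k(T)^2$.

For the reverse bound, take a smooth partition of unity $\phi_1,\dots,\phi_L$ on the torus, each member supported in a translate of a closed ball on which $\chi\ne0$. Translation invariance and division by $\chi$ give $a_k(T\phi_i)^2\le c\gamma_k$. Since $T=\sum_iT\phi_i$, we get $a_{Lk}(T)^2\le c\gamma_k$.

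For the converse, choose a closed ball $\mathcal T'\subset\mathcal T$ centered at a point where $\sigma(t,\cdot)\ne0$. Let $T_h=1_{\mathcal T'}\Psi_h\tilde L\Psi_h1_{\mathcal T'}$. The proof of Lemma 3.1 gives
$$h^{-2\nu}\operatorname{tr}T_h\to\int_{\mathcal T'}(\psi*\Lambda(t,\cdot))(0)\,dt>0 .$$
By (2), $|\Lambda_h|\le c(1+|u|)^{-D_0/2}I(|u|\le c/h)$, so $\|T_h\|_{\mathrm{HS}}\le ch^{2\nu+D_0/2}$. Also $a_j(T_h)\le ch^{-2r}\gamma_j$, because $\Psi_h:\mathcal L_2(\mathcal T')\to\mathcal H$ has norm $O(h^{-r})$. Splitting the trace at $k$ yields
$$ch^{2\nu}\le\sqrt k\,h^{2\nu+D_0/2}+h^{-2r}\sum_{j>k}\gamma_j .$$
Take $h$ to be a small multiple of $k^{-1/D_0}$.

(ii) Now let $C_0$ be the Matérn covariance on $\mathbb R^d$, so that $\|f\|_{C_0}=\|f\|_{-s}$. Fix $q'\in(q,2s)$. For the functions (9), $L_{C_0}f_N$ has Hölder norm of order $a$ at most $cN^{a-s}$, for $a\in\{0,q'\}$. Their $C_0$-inner products with any fixed test function decay faster than every power of $N$.

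Apply Gram–Schmidt along a sufficiently fast growing sequence $N_j\ge2^j$. This gives $C_0$-orthonormal functions $\beta_j\in C_c^\infty(\mathcal T)$ such that $z_j=L_{C_0}\beta_j$ obeys the bounds $cN_j^{a-s}$, with $c$ independent of $j$. Define
$$C(t,t')=C_0(t,t')-\sum_jz_j(t)z_j(t').$$
Bessel's inequality shows that $C$ is a covariance, and $\|\beta_j\|_C=0$ for every $j$. Uniformly in $t'$, the series has Hölder norm of order $q'$ at most $c\sum_jN_j^{q'-2s}<\infty$. So $C$ satisfies SY$(\nu,q)$ with the same $G$ as $C_0$. □

### 3.5. Proof of the result on rates of convergence

**Proof of Theorem 3.5.** (i) The intercept is unpenalized, so we may center $X$. We localize by convexity, as in Alquier, Cottet and Lecué (2019). For an increment $\xi=(\alpha,\beta)$ from $(\alpha_0,\beta_0)$, put
$$\eta_\xi=\alpha+\langle X,\beta\rangle,\qquad x^2=E\eta_\xi^2/\lambda,\qquad y^2=J(\beta).$$
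Poincaré's inequality gives $\beta=\beta'+\beta''$, where $\beta'$ is the $\mathcal L_2$ projection onto polynomials of degree below $r$ and $\|\beta''\|_{\mathcal H}\le cy$. Fix $A\ge1$ and consider the set $x^2+y^2\le A^2$.

By the identity of Knight (1998) and Assumption 2, the expected increase in check loss is
$$E\int_0^{\eta_\xi}\{F(v|X)-\tau\}\,dv\ge\frac{C_1}2E\min(\eta_\xi^2,C_2|\eta_\xi|)\ge\frac{c\lambda x^2}{1+y}\tag{10}$$
for large $n$, with $c$ independent of $A$. We justify the last inequality under each alternative in Assumption 3. Under the first, use $\min(\eta^2,C_2|\eta|)\ge\eta^2-\eta^4/C_2^2$ and $E\eta_\xi^4\le c(E\eta_\xi^2)^2$, noting that $E\eta_\xi^2\le A^2\lambda\to0$. Under the second, $\alpha+\langle X,\beta'\rangle$ lies in a finite-dimensional space of bounded variables, where all norms are equivalent. Hence $\|\eta_\xi\|_\infty\le c(\sqrt\lambda\,x+y)\le c(1+y)$.

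Let $\mathcal D$ be the trace of the form $E\eta_\xi^2$ relative to $E\eta_\xi^2+\lambda J(\beta)$, after factoring out null vectors. Apply the min–max principle on the subspace $\{\alpha=0,\beta'=0\}$, which has finite codimension. This gives
$$\mathcal D\le c+\sum_k\min(1,c\gamma_k/\lambda)\le c\lambda^{-1/a}\le cn\lambda .$$
Consider the absolute difference between the empirical and expected loss increments. By symmetrization, contraction and the Cauchy–Schwarz inequality, its supremum over $x^2+y^2\le A^2$ has mean at most $4A(\lambda\mathcal D/n)^{1/2}\le cA\lambda$.

The penalty increases by at least $\lambda(y^2-2By)$. On the sphere $x^2+y^2=A^2$ we have $x^2/(1+y)+y^2\ge cA^{4/3}$, as one sees by comparing $y$ with $A^{2/3}/2$. By (10) and Markov's inequality, with probability at least $1-cA^{-1/3}$, criterion (1) is larger everywhere on this sphere than at its center. Convexity then places every minimizer inside the sphere, so that
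$$\mathrm{PE}(\hat\eta)\le A^2\lambda,\qquad J(\hat\beta-\beta_0)\le A^2 .\tag{11}$$

For the lower bound, take normal errors, $\alpha_0=0$ and $k\asymp n^{1/(a+1)}$. The Varshamov–Gilbert bound supplies $e^{ck}$ slopes of the form $\epsilon k^{-1/2}\sum_{j=k+1}^{2k}\pm e_j$ whose squared $C$-distances have order $\epsilon^2k^{-a}$. Their $\mathcal H$-norms equal $\epsilon$. The Kullback–Leibler divergences between the samples are at most $cn\epsilon^2k^{-a}\le c\epsilon^2k$. By Fano's inequality (Wainwright, 2019, Chapter 15), the worst-case probability that $\mathrm{PE}\ge c\epsilon^2k^{-a}$ is at least $1-c'\epsilon^2-o(1)$.

(ii) By duality, $\|f\|_C\asymp\|f\|_{-s}$. The min–max principle and Theorem 3.2 for the Matérn covariance give $\gamma_k\asymp k^{-\kappa}$. A Lipschitz domain has a single extension operator that is bounded for all real Sobolev orders (Rychkov, 1999). Interpolating the extension yields
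$$\|f\|_0\le c\|f\|_C^{r/(r+s)}\|f\|_{\mathcal H}^{s/(r+s)}.$$
With Young's inequality, this also gives $\|f\|_{\mathcal H}\le c\{\|f\|_C+J(f)^{1/2}\}$. The upper bound now follows from (11).

For the lower bound, take $k\asymp h^{-d}$ translates of $\psi(\cdot/h)$ with disjoint supports in $\mathcal T$. On their span, $\|f\|_{\mathcal H}\le ch^{-r}\|f\|_0$ and $\|f\|_{-2M}\le ch^{2M}\|f\|_0$. Interpolation gives $\|f\|_C\le ch^s\|f\|_0$. Repeat the Fano argument with sign combinations of $\mathcal L_2$ norm $\epsilon h^r$, where $nh^{2r+2s}\asymp h^{-d}$. □

## 4. Application to imperfectly registered images

Let $Z$ be a random element of $\mathcal L_2(\mathbb R^d)$, which represents the perfectly registered image. The predictor is the restriction to $\mathcal T$ of
$$X(t)=Z(aOt+b),\qquad a>0,\quad O\in SO(d),\quad b\in\mathbb R^d .$$
We call $g=(a,O,b)$ the *pose* and write $dg=da\,dO\,db$, where $dO$ is Haar measure.

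**Assumption 4.** The pose takes values in a compact set and has a conditional density $p(g|Z)$ with respect to $dg$.

The density may be unbounded and discontinuous, and it may be concentrated arbitrarily close to the identity.

Fix an integer $\ell>\nu$ and let $\delta_uz=z(\cdot+u)-z$. The Nikolskii norm of order $\nu$ is given by
$$\|z\|_{\mathcal N}^2=\|z\|_0^2+\sup_{u\ne0}|u|^{-2\nu}\|\delta_u^\ell z\|_0^2\asymp\sup_{N\ge0}(1+N)^{2\nu}\int_{|\omega|\ge N}|\hat z|^2 .$$
Define the integrated variogram of order $\ell$ by
$$v(h)=\sup_{|u|\le h}E\int_{\mathcal T}\{\delta_u^\ell X(t)\}^2dt .$$

**Theorem 4.1.** *Suppose Assumption 4 holds and $E\|Z\|_{\mathcal N}^2<\infty$. For every integer $r\ge0$,*
$$\gamma_k\asymp k^{-2(r+s)/d}\quad\text{if and only if}\quad v(h)\asymp h^{2\nu}\ \text{ as }h\downarrow0 .$$

The eigenvalue assumption of Cai and Yuan (2012) and Li et al. (2021) thus reduces to a statement about mean squared increments. Taking $r=0$ shows that it is also equivalent to $\mu_k\asymp k^{-2s/d}$. Assumption 4 cannot be dropped, since the fields in Theorem 3.4(i) have $v(h)\asymp h^{2\nu}$ and faster eigenvalue decay.

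For images with edges, the constant can be found as well. Let $\|z\|_{BV}$ be the sum of the $\mathcal L_1$ norm and the total variation of $z$. A function of bounded variation has a jump set $\mathcal E_z$, with surface measure $d\mathsf s$, unit normal $\theta_z$ and jump size $[z]$ (Ambrosio, Fusco and Pallara, 2000). Define the *edge intensity* $\varrho$ by
$$\iint\phi(t,\theta)\varrho(t,\theta)\,d\theta\,dt=E\int_{\mathcal E_X}[X]^2\,\frac{\phi(t,\theta_X)+\phi(t,-\theta_X)}2\,d\mathsf s(t)$$
for bounded measurable $\phi$. This density exists under Assumption 4, because similarity maps act transitively on pairs of a point and an unoriented direction.

**Theorem 4.2.** *Suppose Assumption 4 holds and $E(\|Z\|_\infty\|Z\|_{BV})<\infty$. Then (3) holds with $\kappa=(2r+d+1)/d$ and*
$$\sigma(t,\theta)=2(2\pi)^{d-1}\varrho(t,\theta),\qquad\theta\in\mathbb S .$$

The formula for $\sigma$ is a local form of the scattering law of Porod (1951). Theorems 3.5 and 4.2 together give the following result.

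**Corollary 4.3.** *Suppose Assumption 4 holds, $|Z|$ is bounded by a constant and $E\|Z\|_{BV}<\infty$. Suppose also that $\mathcal E_X\cap\mathcal T$ has positive surface measure with positive probability. Then the prediction error has optimal rate*
$$n^{-(2r+d+1)/(2r+2d+1)},$$
*attained by (1) with $\lambda$ of the same order.*

For the usual thin-plate spline in the plane the rate is $n^{-7/9}$, whatever the geometry of the edges. Even the indicator of a randomly posed disc lies outside the theory of Zhang et al. (2024). Under a bounded pose density, its inner product with a mean-zero bump of width $h$ vanishes with probability $1-O(h)$, so the kurtosis is unbounded.

In the two proofs we replace $L_C$ by the second moment operator $E(X\otimes X)$. This rank-one change shifts the eigenvalue indices by at most one.

**Proof of Theorem 4.1.** Compactness of the set of poses gives $\|X\|_{\mathcal N}\le c\|Z\|_{\mathcal N}$, so $v(h)\le ch^{2\nu}$. A fixed $k$-dimensional space of trigonometric polynomials approximates every $z$ in $\mathcal L_2(\mathcal T)$ to within $ck^{-\nu/d}\|z\|_{\mathcal N}$. Since principal components give the best mean square approximation,
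$$k\mu_{2k}\le\sum_{j>k}\mu_j\le ck^{-2\nu/d}E\|X\|_{\mathcal N}^2 .\tag{12}$$
By (F1), $\gamma_k\le ck^{-\kappa}$. It remains to show that the two lower bounds are equivalent.

Define $\Phi_h$ by $I-\Phi_h=(-1)^\ell\int\varphi(u)\delta_{hu}^\ell\,du$. It is convolution with a smooth, compactly supported kernel of width $O(h)$. For $h\le1$,
$$\|z-\Phi_hz\|_0\le h^\nu\|z\|_{\mathcal N},\qquad\|\Phi_hz\|_\ell\le ch^{\nu-\ell}\|z\|_{\mathcal N}.\tag{13}$$

*Necessity.* If $\gamma_k\ge ck^{-\kappa}$, then $\mu_k\ge ck^{-2s/d}$ by (F1). We have $E\|X-\Phi_hX\|_{\mathcal L_2(\mathcal T)}^2\le v(h)$. Approximating $\Phi_hX$ in a $k$-dimensional space gives
$$ck^{-2\nu/d}\le\sum_{j>k}\mu_j\le2v(h)+c'h^{2\nu-2\ell}k^{-2\ell/d}.$$
Take $k=\lceil(L/h)^d\rceil$ with $L$ large and fixed. Since $\ell>\nu$, we obtain $v(h)\ge ch^{2\nu}$.

*Sufficiency.* Let $X'=X\,I\{p(g|Z)\le\bar p\}$. By dominated convergence, $E\|X-X'\|_{\mathcal N}^2\to0$ as $\bar p\to\infty$. Fix $\bar p$ so large that the variogram of $X'$ is still at least $ch^{2\nu}$.

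Integrating over $b$ shows that a set $A$ contributes at most $c\bar p\operatorname{vol}(A)h^{2\nu}$ to this variogram. We may therefore fix a compact $\mathcal T'\subset\mathcal T$ such that, for each small $h$, some $|u|\le h$ satisfies
$$E\|\delta_u^\ell X'\|_{\mathcal L_2(\mathcal T')}^2\ge ch^{2\nu}.\tag{14}$$

The random pose prevents this energy from concentrating in a few directions. For $f$ supported in $\mathcal T$, Plancherel's theorem in $b$ gives
$$E\langle X',f\rangle^2\le c\bar p\int|\hat f(\omega)|^2\,\Xi(\omega)\,d\omega,\qquad\Xi(\omega)=E\iint|\hat Z(O\omega/a)|^2\,da\,dO,$$
where $a$ ranges over a compact interval. In polar coordinates,
$$\Xi(\omega)\le c|\omega|^{-d}E\int_{|\omega'|\ge c'|\omega|}|\hat Z(\omega')|^2d\omega'\le c|\omega|^{-2s}.$$
On $|\omega|\le1$, the function $\Xi$ is integrable and $|\hat f|\le c\|f\|_{-s}$. Consequently,
$$E\langle X',f\rangle^2\le c\|f\|_{-s}^2 .\tag{15}$$

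Consider the filter $F_h=\Phi_{\epsilon h}(I-\Phi_{h/\epsilon})^M\delta_u^\ell$, with an integer $M>s$. By (13),
$$\|(F_h-\delta_u^\ell)z\|_0\le c(\epsilon^\nu+\epsilon^{\ell-\nu})h^\nu\|z\|_{\mathcal N}.$$
Fix $\epsilon$ so small that (14) holds with $F_h$ in place of $\delta_u^\ell$. The multiplier of $F_h$ is bounded by $c\min(|h\omega|^s,|h\omega|^{-r})$. For $f\in\mathcal L_2(\mathcal T')$ and small $h$, the function $F_h^*f$ is supported in $\mathcal T$ and satisfies
$$\|F_h^*f\|_{-s}\le ch^s\|f\|_0,\qquad\|F_h^*f\|_{\mathcal H}\le ch^{-r}\|f\|_0 .\tag{16}$$

Let $T_h$ be the second moment operator of $F_hX'$ on $\mathcal L_2(\mathcal T')$. Its trace is at least $ch^{2\nu}$. Apply (12) to $F_hX'$: for a large fixed $L$, the first $Lh^{-d}$ eigenvalues carry at least half of the trace. By (15) and (16), each eigenvalue is at most $c'h^{2\nu+d}$. It follows that at least $ch^{-d}$ eigenvalues exceed $ch^{2s}$.

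For $f$ in the span of the corresponding eigenvectors, $\beta=F_h^*f$ satisfies
$$E\langle X,\beta\rangle^2\ge\langle T_hf,f\rangle\ge ch^{2s}\|f\|_0^2\ge ch^{2r+2s}\|\beta\|_{\mathcal H}^2 .$$
The min–max principle gives $\gamma_{\lfloor ch^{-d}\rfloor}\ge ch^{2r+2s}$ for all small $h$. □

**Proof of Theorem 4.2.** Here $\nu=1/2$ and $\ell=1$. With $W(z)=\|z\|_\infty\|z\|_{BV}$, we have $\|z\|_{\mathcal N}^2\le2W(z)$.

*Step 1: squared increments detect edges.* For bounded $z$ of bounded variation and continuous $\phi$ with compact support,
$$\frac1h\int\phi\,(\delta_{hu}z)^2\to\int_{\mathcal E_z}\phi\,[z]^2|u^\top\theta_z|\,d\mathsf s .\tag{17}$$
Limits of this kind appear in Poliakovsky (2018), and we include a short proof. For $d=1$ and $u=1$, the left side equals
$$\iint\Big\{\frac1h\int\phi(x)I\big(y,y'\in(x,x+h]\big)\,dx\Big\}\,dz(y)\,dz(y').$$
The braces are bounded and tend to $\phi(y)I(y=y')$, which gives (17). In general, apply this on the lines parallel to $u$ and integrate, using dominated convergence and the slicing theorems (Ambrosio, Fusco and Pallara, 2000, Section 3.11). The left side of (17) is bounded by $2|u|\|\phi\|_\infty W(z)$, so the limit may also be taken under expectations.

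*Step 2: smooth pose densities.* Choose non-negative weights $p_i(g|Z)$ such that
$$\epsilon_i=E\Big\{W(Z)\int|p-p_i|\,dg\Big\}\to0 .$$
We take each $p_i$ to be a finite sum of indicators in $Z$ times smooth functions of $g$, all supported in one compact set. Let $C_i$ and $\varrho_i$ be the second moment kernel and the edge intensity computed with the weight $p_i$.

The substitution $x=aOt+b$ shows that $C_i(t,t)$ is smooth and that
$$2C_i(t+u,t)=C_i(t+u,t+u)+C_i(t,t)-\Gamma(t,u),$$
where
$$\Gamma(t,u)=E\int\{\delta_{aOu}Z(x)\}^2\,p_i(a,O,x-aOt\,|Z)\,dx\,da\,dO .$$
For $u$ near $u_0\ne0$, write $u=a'O'u_0$, with $(a',O')$ depending smoothly on $u/|u_0|$. Changing variables to $(aa',OO')$ moves all dependence on $u$ into the smooth weight. Since $\|\delta_{aOu}Z\|_0^2\le c|u|W(Z)$, we obtain, on bounded sets,
$$|\partial_u^{\mathbf j}\Gamma(t,u)|\le c_{\mathbf j}|u|^{1-|\mathbf j|},\qquad|\nabla_t\Gamma(t,u)|\le c|u| .$$
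This verifies Assumption 1(a) for every $q$.

These bounds also make the functions $\Gamma(t,hu)/h$ equicontinuous. They converge pointwise by (17), hence locally uniformly, which verifies Assumption 1(b). Applying (17) directly to $X$ identifies the limit, for almost every $t$, as
$$G_i(t,u)=-\frac12\int_{\mathbb S}|u^\top\theta|\,\varrho_i(t,\theta)\,d\theta=\frac1\pi\int\{\cos(\omega^\top u)-1\}\frac{\varrho_i(t,\omega/|\omega|)}{|\omega|^{d+1}}\,d\omega .$$
By Theorem 3.2, $C_i$ satisfies (3) with $\sigma_i=2(2\pi)^{d-1}\varrho_i$ on $\mathcal T\times\mathbb S$.

*Step 3: general pose densities.* The operator $L_C-L_{C_i}$ is the difference of two non-negative operators, namely the second moment operators with weights $(p-p_i)_+$ and $(p-p_i)_-$. Inequality (12) applies to each of them, and it needs no off-diagonal smoothness. With (F1), it gives $[\iota^*(L_C-L_{C_i})\iota]_\kappa\le c\epsilon_i$. Also $\|\varrho-\varrho_i\|_{\mathcal L_1}\le c\epsilon_i$, so $V(\sigma_i)\to V(\sigma)$. Now apply (F2). □

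## 5. Discussion

The Sacks–Ylvisaker conditions extend to every dimension, but their two classical consequences separate. Beyond the order $2\nu$ of the singularity, the eigenvalue law costs $d/2$ derivatives and the Sobolev identification costs $d$. A random pose removes the first cost altogether. These spectral results do not involve the loss function, so they also verify the eigenvalue assumptions used in functional mean regression.

Some questions remain. The quantile model in Section 4 is posed for the observed image $X$. If it is posed for $Z$, registration error becomes a measurement error problem, which our results do not cover. In addition, Corollary 4.3 concerns prediction only. When edges occur in a restricted range of positions and orientations, $\sigma$ vanishes on an open set, and Theorem 3.3 suggests a loss of resolution like that in limited-angle tomography. The optimal rate for recovering the slope surface in that case is not determined here.
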